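# Non-Smooth Coordinate Descent without Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate subgradient methods with changing sampling probabilities divide each step by the probability of the sampled block. We determine how quickly the probabilities may change when this weight is omitted. The usual analysis charges for their total variation, but the true threshold is Hölder regularity of order $1/2$. If the log-probabilities are $\beta$-Hölder in $t/T$, the worst-case error after $T$ steps has order $T^{-\min\{\beta,1/2\}}$ for every $\beta\ne 1/2$, and the standard stepsize attains it without knowledge of $\beta$. For an arbitrary concave modulus of continuity, our upper and lower bounds differ by at most one logarithmic factor. The upper bound allows adaptively chosen probabilities and extends to stochastic gradient descent with full-matrix preconditioners. As an application, the bandit sampler of Namkoong et al. (2017), run on two blocks, slows from $T^{-1/2}$ to exactly $T^{-1/4}$ without its weights. A random walk with increments of the same size costs only logarithmic factors.

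## 1. Introduction

The probabilities with which a coordinate method visits its blocks often change during a run, and they are not always known. As an example, consider the robust regression problem

$$\underset{x\in\mathcal X}{\text{minimize}}\ \ \|Ax-y\|_1,$$

with blocks of columns of $A$ assigned to workers whose speeds drift. At time $t$, block $j$ is the next to be updated with some probability $p^t_j$. Namkoong et al. (2017) allow arbitrary changes in $p^t$ by multiplying the step by $1/p_j^t$, and they use this freedom to learn $p^t$ with a bandit algorithm. Later adaptive samplers keep the same weights (e.g. Borsos et al., 2018). We ask when the weights are needed.

Two cases are understood. For smooth objectives, each sufficiently short coordinate step decreases the function, so unweighted methods converge even under Markov sampling (Sun et al., 2018). For non-smooth objectives and constant probabilities, unweighted steps converge at rate $T^{-1/2}$ (Dang and Lan, 2015; see also Zhao et al., 2022). The proof measures distance in the norm $\sum_j\|x_{[j]}\|^2/p_j$.

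When $p^t$ changes, so does this norm. Analyses of variable-metric methods handle such changes by making the metric monotone (Duchi et al., 2011; Reddi et al., 2018) or its increases summable (Combettes and Vũ, 2013). In our setting their argument gives error of order $\sqrt{(1+V)/T}$, where $V$ is the total variation of $\log p^t$. We know of no better guarantee for non-smooth convex objectives, and of no lower bound in terms of the regularity of $p^t$.

We show that total variation overstates the cost polynomially. The rate $T^{-1/2}$ holds whenever $\log p^t$ is Hölder of any order above $1/2$ in $t/T$, although $V$ may then be nearly $\sqrt T$. Below order $1/2$ the rate deteriorates, and we find its exact order. The threshold arises because subgradient iterates are themselves $1/2$-Hölder in mean square. The cost of the moving norm is a Stieltjes sum pairing the iterates with the norm, and such sums stay bounded when the two exponents add to more than one.

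Several ingredients are borrowed. The estimate for the Stieltjes sum is a dyadic form of the argument of Young (1936). Using an earlier iterate as the comparator is the device of Shamir and Zhang (2013), and moving the comparator toward a minimizer is standard (e.g. Nesterov, 2013). Our hard instances are maxima of linear functions in the tradition of Nemirovski and Yudin (1983). They record past samples in the iterate, as do some generalization lower bounds (e.g. Schliserman et al., 2024).

Section 2 gives the upper and lower bounds for coordinate descent and applies them to bandit sampling. Section 3 treats preconditioned stochastic gradient descent. All proofs are in Section A.

## 2. Unweighted sampling for coordinate descent

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ over a product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_b$ of $b\ge2$ compact convex sets.

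**Notation.** The norm $\|\cdot\|$ is Euclidean and $\Pi$ is projection onto $\mathcal X$. Fix a subgradient $f'(x)$ at each point, and let $G_j(x)$ be $f'(x)$ with all blocks except the $j$th set to zero. Let $x^*$ be a minimizer, $f^*=f(x^*)$, and $S(f,\hat x)=\mathbb E f(\hat x)-f^*$. The letters $c,C$ denote positive absolute constants.

The iterate $x^t$ and probability vector $p^t$ are measurable with respect to a filtration $\mathcal F_t$, and $\mathbb P(J_t=j\mid\mathcal F_t)=p_j^t$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Thus $p^t$ may depend on the whole past, including the observed gradients.

> **Algorithm 1** Unweighted Coordinate Descent
>
> Input: stepsize $\alpha>0$, point $x^1\in\mathcal X$.
>
> For $t=1,\dots,T$: receive $J_t\sim p^t$ and set $x^{t+1}=\Pi\big(x^t-\alpha G_{J_t}(x^t)\big)$.
>
> Return $\bar x_T=\frac1T\sum_{t=1}^Tx^t$.

**Assumption 1.** *The diameter of $\mathcal X$ is at most $R$, and $\|f'(x)\|\le L$ on $\mathcal X$.*

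**Assumption 2.** *There are $p_{\min}>0$, an integer $m\ge1$, and a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that, almost surely, for all $j,s,t$,*

$$p_{\min}\le p_j^t\le \frac2m,\qquad |\log p_j^t-\log p_j^s|\le\omega(|t-s|).$$

One may always take $m=2$, and nearly uniform sampling permits $m=b$. Our bounds depend on $\omega$ through

$$\Gamma_m=\sum_{i\ge0}2^{-i/2}\min\{\omega(2^im),1\},\qquad
\Gamma_m^{\max}=\max_{i\ge0}\,2^{-i/2}\min\{\omega(2^im),1\}.$$

### 2.1. Coordinate descent as a variable-metric method

Let $H_t$ be the diagonal matrix equal to $1/p_j^t$ on block $j$, and put $\|v\|_t^2=v^\top H_tv$. With $D=R/\sqrt{p_{\min}}$, the assumptions give

$$H_s\preceq e^{\omega(|s-t|)}H_t,\qquad \|x-y\|_t\le D\quad(x,y\in\mathcal X).\tag{1}$$

The usual one-step inequality survives if the norm is up to $m$ steps old. See Section A.1 for the proof.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\omega(m)\le1$. If $1\le r\le s<r+m$, $s\le T$, and $y\in\mathcal X$ is $\mathcal F_s$-measurable, then*

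$$\mathbb E_s\|x^{s+1}-y\|_r^2\le\Big(1+\frac{8\omega(m)^2}{m}\Big)\|x^s-y\|_r^2-2\alpha\big(f(x^s)-f(y)\big)+4\alpha^2L^2.\tag{2}$$

### 2.2. Convergence under rough probabilities

The total-variation argument sums such inequalities with $y=x^*$ and bounds each change of norm separately. We instead sum over sliding windows, which controls the regularity of the iterates and the objective gap together. The next result uses only (1) and (2).

**Proposition 2.** *Let $x^t\in\mathcal X$ and positive definite matrices $H_t$ be adapted to $\mathcal F_t$ and satisfy (1) and (2). Let $K\ge1$ be an integer with $\Gamma_m\max\{1,\sqrt{K/m}\}\le1/20$. Then for $1\le k\le K$,*

$$\sum_{t=1}^{T+1-k}\mathbb E\|x^{t+k}-x^t\|_t^2\le k\,(5D^2+8\alpha^2L^2T),\tag{3}$$

*and for every $\epsilon\in(0,1]$,*

$$\frac1T\sum_{t=1}^T\mathbb E[f(x^t)-f^*]\le\frac1\epsilon\Big(\frac{2D^2}{\alpha T}+4\alpha L^2\Big)+\frac{\epsilon D^2}{\alpha K}.\tag{4}$$

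See Section A.2 for the proof. The parameters $K$ and $\epsilon$ appear only in the analysis, so we may tune them to $\omega$ while leaving the stepsize alone.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with $\alpha=R/(L\sqrt{p_{\min}T})$ satisfies*

$$S(f,\bar x_T)\le\frac{RL}{\sqrt{p_{\min}}}\Big(\frac7{\sqrt T}+\frac{200\,\Gamma_m}{\sqrt m}\Big).$$

See Section A.3 for the proof. The first term is the usual rate for constant probabilities. The second is the cost of omitting the weights.

### 2.3. Lower bounds

Define $\mathcal E(\omega)=\inf_{\alpha>0}\sup S(f,\bar x_T)$. The supremum is over problems of any dimension satisfying Assumption 1, starting points, and probabilities satisfying Assumption 2 with $p_{\min}=1/(2b)$ and $m=b$.

**Theorem 4.** *For every concave $\omega$ and all $T\ge b\ge2$,*

$$cRL\Big(\sqrt{b/T}+\Gamma_b^{\max}\Big)\le\mathcal E(\omega)\le CRL\Big(\sqrt{b/T}+\Gamma_b\Big).$$

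*The lower bound holds with piecewise linear objectives and deterministic sequences $p^t$.*

See Section A.4 for the proof. The hard objective has a gently sloping valley, and its gradients move the iterate from side to side across it. If the probabilities oscillate in step with this motion, each round trip carries the iterate uphill on average.

The $i$th term of $\Gamma_b$ is at most $\min\{\Gamma_b^{\max},2^{-i/2}\}$. Hence $\Gamma_b\le C\Gamma_b^{\max}\log(2/\Gamma_b^{\max})$, and the two bounds always agree within one logarithmic factor.

### 2.4. Example: Hölder probabilities

Let $\omega(k)=h(k/b)^\beta$, where $0<h\le1/2$ and $0<\beta\le1$. The terms of $\Gamma_b$ are $\min\{h2^{i(\beta-1/2)},2^{-i/2}\}$. Unless $\beta=1/2$, they decay geometrically away from their maximum. With constants depending only on $\beta$, Theorem 4 gives

$$\mathcal E(\omega)\asymp RL\Big(\sqrt{b/T}+h^{\min\{1,\,1/(2\beta)\}}\Big),\qquad\beta\ne\tfrac12.$$

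Table 1 specializes this to $\omega(k)=(k/T)^\beta$. Its first row uses $V\le T^{1-\beta}$. Its second row records a simple refinement of that argument: freezing the norm for $k$ steps gives error of order $\omega(k)+\sqrt{\omega(k)/k}$, which one then optimizes over $k$.

| | $\beta<1/2$ | $\beta=1/2$ | $\beta>1/2$ |
|---|---|---|---|
| Total variation | $T^{-\beta/2}$ | $T^{-1/4}$ | $T^{-\beta/2}$ |
| Total variation after freezing | $T^{-\beta/(1+\beta)}$ | $T^{-1/3}$ | $T^{-\beta/(1+\beta)}$ |
| Upper bound (Theorem 3) | $T^{-\beta}$ | $T^{-1/2}\log T$ | $T^{-1/2}$ |
| Lower bound (Theorem 4) | $T^{-\beta}$ | $T^{-1/2}$ | $T^{-1/2}$ |

*Table 1. Order of the error for $\omega(k)=(k/T)^\beta$, with $b,R,L$ fixed.*

We do not know whether a logarithmic factor is necessary at $\beta=1/2$.

### 2.5. Bandit sampling

Consider the probability update in Algorithm 3 of Namkoong et al. (2017), with $b=2$, $p_{\min}=1/4$ and uniform $p^1$. As in that paper, assume that $g_j^t:=\|G_j(x^t)\|^2/L^2\le1/2$. For the sampled block $j=J_t$, the update multiplies $p_j^t$ by

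$$\exp\Big(-\frac{\kappa}{p_j^t}\Big(8-\frac{g_j^t}{(p_j^t)^2}\Big)\Big).\tag{5}$$

It then normalizes the probabilities and clips them to $[1/4,3/4]$. Here $\kappa$ is $L^2$ times the bandit stepsize, and the recommended value is $\kappa=\frac18\sqrt{(\log2)/T}$.

**Theorem 5.** *There is an absolute constant $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and $T\ge2$, Algorithm 1 with the update (5) satisfies*

$$\inf_{\alpha>0}\ \sup\ S(f,\bar x_T)\asymp RL\big(T^{-1/2}+\sqrt\kappa\big).$$

*The supremum is over starting points and problems satisfying Assumption 1 and $\|G_j\|^2\le L^2/2$.*

See Section A.5 for the proof. At the recommended $\kappa$, omitting the weights therefore changes the rate from $T^{-1/2}$ to $T^{-1/4}$. The loss occurs because the objective can steer the sampler. Mean-zero changes of the same size are almost harmless, as the next corollary shows; its proof is in Section A.6.

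**Corollary 6.** *Let $w_1^t,\dots,w_b^t$ be $\mathcal F_t$-martingales with increments at most $T^{-1/2}$ in absolute value. For $0<p_{\min}\le1/b$, set*

$$p_j^t=p_{\min}+(1-bp_{\min})\frac{e^{w_j^t}}{\sum_ie^{w_i^t}}.$$

*Under Assumption 1, the stepsize of Theorem 3 gives $S(f,\bar x_T)\le CRL\log^{3/2}(bT)/\sqrt{p_{\min}T}$.*

## 3. Rough preconditioners for stochastic gradient descent

Now let $\mathcal X$ be any compact convex set, and let $H_t$ be positive definite and $\mathcal F_t$-measurable. Consider the update

$$x^{t+1}=\underset{x\in\mathcal X}{\operatorname{argmin}}\Big\{\alpha\langle g^t,x\rangle+\tfrac12\|x-x^t\|_t^2\Big\},\tag{6}$$

where $\mathbb E_tg^t\in\partial f(x^t)$ and $\mathbb E_t[(g^t)^\top H_t^{-1}g^t]\le L^2$. The matrices need not commute or be monotone, but $H_t$ must be chosen before the noise in $g^t$ is drawn.

**Theorem 7.** *If (1) holds, the updates (6) with $\alpha=D/(L\sqrt T)$ satisfy*

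$$S(f,\bar x_T)\le DL\Big(\frac7{\sqrt T}+200\,\Gamma_1\Big).$$

The proof is in Section A.3. Algorithm 1 is the instance of (6) with the matrices of Section 2.1 and $g^t=G_{J_t}(x^t)/p_{J_t}^t$. Theorem 4 with $b=2$ therefore shows that the rates of Table 1 are also the worst-case rates for this class of methods, with the same logarithmic gap at $\beta=1/2$.

## A. Proofs

### A.1. Proof of Proposition 1

Put $\rho_j=p_j^s/p_j^r$. Since $e^a-1\le2a$ on $[0,1]$, we have $|\rho_j-1|\le2\omega(m)$ and $\rho_j\le3$. Projection is nonexpansive in each block, so

$$\mathbb E_s\|x^{s+1}-y\|_r^2\le\|x^s-y\|_r^2-2\alpha\sum_j\rho_j\langle G_j(x^s),x^s-y\rangle+3\alpha^2L^2.$$

By convexity and Cauchy–Schwarz, the sum is at least $f(x^s)-f(y)-2\omega(m)L\|x^s-y\|$. Finally, since $p_j^r\le2/m$,

$$4\alpha\omega(m)L\|x^s-y\|\le\alpha^2L^2+4\omega(m)^2\|x^s-y\|^2\le\alpha^2L^2+\frac{8\omega(m)^2}m\|x^s-y\|_r^2.\qquad\square$$

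### A.2. Proof of Proposition 2

Call $m,2m,4m,\dots$ the *scales*. The smallest scale $l\ge K$ is at most $\max\{m,2K\}$, so

$$\min\{\omega(l),1\}\le\Gamma_m\sqrt{l/m}\le\sqrt2/20.$$

Thus the truncation at $1$ is inactive at every scale up to this one, and $H_s\preceq2H_t$ whenever $|s-t|\le K$.

Extend the sequences to all integers by holding $x^t$ constant outside $[1,T+1]$ and $H_t$ constant outside $[1,T]$. This preserves (1). Define

$$E_k=\sum_{t\in\mathbb Z}\mathbb E\|x^{t+k}-x^t\|_t^2,\qquad\mu=\max_{1\le k\le K}\frac{E_k}k,\qquad F=\sum_{t=1}^T\mathbb E[f(x^t)-f^*].$$

Only $t\in I_k=\{2-k,\dots,T\}$ contributes to $E_k$, so $\mu$ is finite.

Fix $1\le k\le K$ and $\epsilon\in[0,1]$. For $t\in I_k$, choose the comparator

$$y^t=\begin{cases}x^*,&t\le0,\\(1-\epsilon)x^t+\epsilon x^*,&t\ge1.\end{cases}$$

All sums over $t$ below range over $I_k$. Put $d_i^t=x^{t+i}-y^t$, $Y=kD^2+\epsilon^2TD^2$ and $U=Y+k\mu$. Then $\sum_t\mathbb E\|d_0^t\|_t^2\le Y$. For $0\le i,a\le k$, the triangle inequality and $H_{t+a}\preceq2H_t$ give

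$$\sum_t\mathbb E\|d_i^t\|_{t+a}^2\le4(E_i+Y)\le4U.\tag{7}$$

For a scale $l$, write $[i]_l=l\lfloor i/l\rfloor$ and

$$Z_l=\sum_t\sum_{i=0}^{k-1}\mathbb E\Big[\|d_{i+1}^t\|_{t+[i]_l}^2-\|d_i^t\|_{t+[i]_l}^2\Big].$$

If $l\ge k$, the inner sum telescopes, and

$$Z_l\ge\sum_t\mathbb E\|d_k^t\|_t^2-Y.\tag{8}$$

**The finest scale.** Terms of $Z_m$ with $s=t+i\notin[1,T]$ vanish. To the others apply (2), with $y=y^t$ and $r=\max\{1,t+[i]_m\}$.

Each $s\in[1,T]$ occurs in exactly $k$ windows. Each comparator occurs at most $k$ times. It has zero gap when $t\le0$, and $f(y^t)-f^*\le(1-\epsilon)(f(x^t)-f^*)$ when $t\ge1$. The terms $\mathbb E[f(x^s)-f(y^t)]$ therefore sum to at least $kF-k(1-\epsilon)F=k\epsilon F$. Using (7) and $k\omega(m)^2/m\le1/400$, we obtain

$$Z_m\le0.08\,U-2\alpha k\epsilon F+4k\alpha^2L^2T.\tag{9}$$

**Changing scale.** Let $l<k$ be a scale. The indices $[i]_l$ and $[i]_{2l}$ differ only for $i\in[a,a')$, where $a<k$ is an odd multiple of $l$ and $a'=\min\{a+l,k\}$. There are at most $k/l$ such intervals. After telescoping, one interval contributes to $Z_l-Z_{2l}$ the amount

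$$\sum_t\mathbb E\Big[(x^{t+a'}-x^{t+a})^\top(H_{t+a}-H_{t+a-l})(d_{a'}^t+d_a^t)\Big].$$

By (1), $\pm(H_{t+a}-H_{t+a-l})\preceq2\omega(l)H_{t+a}$. Cauchy–Schwarz and (7) bound the absolute value of the contribution by

$$2\omega(l)\sqrt{E_{a'-a}}\cdot4\sqrt U\le8\omega(l)\sqrt{l\mu U}\le8\omega(l)\sqrt{l/k}\;U.$$

Summing over intervals and scales gives

$$\sum_{l<k}|Z_l-Z_{2l}|\le8U\sum_{l<k}\omega(l)\sqrt{k/l}\le8U\,\Gamma_m\sqrt{k/m}\le0.4\,U.\tag{10}$$

**Conclusion.** Combining (8), (9) and (10),

$$\sum_t\mathbb E\|x^{t+k}-y^t\|_t^2+2\alpha k\epsilon F\le\tfrac32Y+4k\alpha^2L^2T+\tfrac12k\mu.\tag{11}$$

First take $\epsilon=0$. The terms with $t\ge1$ on the left are those of $E_k$, and the remaining terms of $E_k$ total at most $kD^2$. Hence

$$E_k/k\le\tfrac52D^2+4\alpha^2L^2T+\tfrac12\mu.$$

Maximizing over $k$ gives $\mu\le5D^2+8\alpha^2L^2T$, which implies (3). Now take $k=K$ and $\epsilon>0$ in (11) to get

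$$2\alpha K\epsilon F\le4KD^2+8K\alpha^2L^2T+\tfrac32\epsilon^2TD^2.$$

Dividing by $2\alpha K\epsilon T$ proves (4). $\square$

### A.3. Proofs of Theorems 3 and 7

For Theorem 3, suppose first that $\Gamma_m>1/20$. Since $mp_{\min}\le2$, the claimed bound exceeds $RL$ and holds trivially.

Otherwise Proposition 1 applies. Take $K=\min\{T,\lfloor m/(20\Gamma_m)^2\rfloor\}$, with $K=T$ if $\Gamma_m=0$. Then

$$K^{-1/2}\le T^{-1/2}+\sqrt{800/m}\;\Gamma_m.$$

With $\alpha=D/(L\sqrt T)$ and $\epsilon=\sqrt{K/T}$, inequality (4) and convexity give $S(f,\bar x_T)\le7DL/\sqrt K$. Since $7\sqrt{800}<200$, the theorem follows.

For Theorem 7, update (6) projects $x^s-\alpha H_s^{-1}g^s$ onto $\mathcal X$ in the norm $\|\cdot\|_s$. Therefore

$$\mathbb E_s\|x^{s+1}-y\|_s^2\le\|x^s-y\|_s^2-2\alpha(f(x^s)-f(y))+\alpha^2L^2,$$

which implies (2) with $m=1$. The preceding argument applies when $\Gamma_1\le1/20$. Otherwise use $f(x^t)-f^*\le\langle\mathbb E_tg^t,x^t-x^*\rangle\le DL$. $\square$

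### A.4. Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, we begin with two elementary instances.

**Lemma 1.** *Let $T\ge b$ and $\alpha>0$, and suppose the sampler always keeps $p_1^t\in[\frac1{2b},\frac3{2b}]$. Among problems satisfying Assumption 1 with $\|f'\|\le L/2$, there is one with $S(f,\bar x_T)\ge c\min\{\alpha L^2,RL\}$ and one with $S(f,\bar x_T)\ge cRL\sqrt{b/T}$.*

*Proof.* Take $\mathcal X_1=[-R,0]$, let the other blocks be singletons, and start at $0$.

For $f(x)=\frac L2|x_1|$ with $f'(0)=L/2$, updates of block 1 alternate its value between $0$ and $-a$, where $a=\min\{\alpha L/2,R\}$. The probability $\pi_t$ of being at $-a$ satisfies $\pi_{t+1}\ge\frac1{2b}+(1-\frac2b)\pi_t$. Thus $\sum_{t\le T}\pi_t\ge\frac14(T-b/2)\ge T/8$, and $S(f,\bar x_T)\ge La/16$.

For $f(x)=sx_1$ with $s=\min\{L/2,\,bR/(3\alpha T)\}$, we have $\mathbb E|x_1^t|\le3\alpha sT/(2b)\le R/2$. Hence $S(f,\bar x_T)\ge sR/2$. The second claim follows from the first instance if $\alpha\ge(R/L)\sqrt{b/T}$, and from this one otherwise. $\square$

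The main construction handles small stepsizes.

**Lemma 2.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $q=2/b$, let $M$ be an integer with $N:=qM\ge100$, and let $0<\delta\le1/2$. Put $\phi_t=\sin(2\pi(t-1)/M)$. If $\alpha\le c_1R\delta/(L\sqrt N)$, there is a problem satisfying Assumption 1 for which*

$$S(f,\bar x_T)\ge\frac{RL\delta}{4000\sqrt N}$$

*whenever, for all $t\le T+M$,*

$$p_1^t+p_2^t=q,\qquad p_1^t-p_2^t=q(\delta\phi_t+\chi_t),\qquad\mathbb E|\chi_t|\le\delta/500.\tag{12}$$

*Proof.* We continue the iteration to time $T+M$. Set

$$\lambda=\frac L{10},\qquad\eta=\frac{\lambda}{50\sqrt N},\qquad\gamma=\frac{\eta\delta}4,\qquad\xi_t=\mathbf 1\{J_t=1\}-\mathbf 1\{J_t=2\}.$$

Call $t$ a *tick* if $\xi_t\ne0$. Let $t^-$ be the last tick before $t$, with $t^-=1$ if there is none.

**Step 1: a controlled process in the plane.** Starting from $\zeta_1=0$, define

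$$\theta_t=\eta(\phi_{t^-}+\zeta_t),\qquad\zeta_{t+1}=\zeta_t-\frac{\theta_t|\xi_t|-\gamma\xi_t}{100N\eta}.$$

At a tick, $\zeta_{t+1}$ is a convex combination of $\zeta_t$ and $\gamma\xi_t/\eta-\phi_{t^-}$. Thus, for every sample sequence,

$$|\zeta_t|\le2,\qquad|\theta_t|\le3\eta,\qquad|\zeta_{t+1}-\zeta_t|\le0.04\,|\xi_t|/N.\tag{13}$$

Let $u^t\in[-R/2,0]^2$ start at $0$. At a tick, add $d_t=\alpha(\theta_t\xi_t-\gamma|\xi_t|)$ to coordinate $J_t$ and project. This is a coordinate step with gradient $(\gamma-\theta_t,\gamma+\theta_t)$, and $|d_t|\le4\alpha\eta|\xi_t|$.

Write $\sigma_t=u_1^t+u_2^t$, $z_t=u_2^t-u_1^t$ and $Z=100N\alpha\eta$. We claim that $|z_t-Z\zeta_t|\le2Z$. Before projection, $z_t$ changes by exactly $Z(\zeta_{t+1}-\zeta_t)$, which preserves the bound. Projection moves $z$ toward $0$ without passing it, and $0$ is also within $2Z$ of $Z\zeta_{t+1}$. The claim follows by induction. In particular,

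$$|z_t|\le400N\alpha\eta,\qquad6\eta|z_t|\le0.96\,\alpha\lambda^2.\tag{14}$$

**Step 2: a convex function that generates this process.** Let $e_w$ be orthonormal vectors indexed by words $w$ over $\{1,\dots,b\}$ of length at most $T+M$. Put $\lambda_1=\lambda_2=\lambda$ and $\lambda_j=\lambda/\sqrt b$ for $j\ge3$. Block $j$ contains a variable $y_j\in\alpha\lambda_j\operatorname{conv}\{e_w\}$. Blocks 1 and 2 also contain $u_1$ and $u_2$, respectively.

For a word $w$, let $w|_j$ be its longest prefix ending in $j$, or the empty word if there is none. Let $wj$ be $w$ followed by $j$. Let $\theta(w)$ be the value of $\theta_t$ after the history $w=(J_1,\dots,J_{t-1})$. This value depends only on the longer of $w|_1$ and $w|_2$. Define

$$f(y,u)=\gamma(u_1+u_2)+\max_{|w|<T+M}\Big\{\sum_{j=1}^b\lambda_j\langle e_{w|_j}-e_{wj},y_j\rangle+\theta(w)(u_2-u_1)\Big\}.\tag{15}$$

Each piece has squared gradient norm at most $6\lambda^2+20\eta^2\le L^2$. The squared diameter is at most $6\alpha^2\lambda^2+R^2/2\le R^2$, because $\alpha L\le R$. Thus Assumption 1 holds.

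Start from $y_j=\alpha\lambda_je_\varnothing$ and $u=0$. We show by induction that after history $w$, the iterate has $y_j=\alpha\lambda_je_{w|_j}$ and $u=u^t$.

At that point, the sum over $j$ in piece $w$ equals $\alpha\sum_j\lambda_j^2$. In piece $w'$ it is at most $\alpha\sum_j\lambda_j^2\mathbf 1\{w'|_j=w|_j\}$. A word is the longest of its prefixes $w|_j$, so $w'\ne w$ causes a mismatch for some $j$.

- A mismatch at $j=1$ or $j=2$ costs at least $\alpha\lambda^2$. By (13) and (14), the last term of the piece cannot recover this amount.
- If all mismatches have $j\ge3$, then $\theta(w')=\theta(w)$, and piece $w'$ is again strictly smaller.

Piece $w$ is therefore the unique active piece. A step in block $j$ replaces $y_j$ by $\alpha\lambda_je_{wj}$ and moves $u$ as in Step 1. This completes the induction.

**Step 3: upward drift.** Consider a period $P=\{t_0,\dots,t_0+M-1\}$, where $t_0\le T$ and $t_0\equiv1\pmod M$. Given $\mathcal F_{t_0}$, its tick indicators are independent Bernoulli variables with mean $q$. Their sum $\nu$ satisfies $\mathbb E_{t_0}\nu=N$ and $\mathbb E_{t_0}\nu^2\le2N^2$.

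Splitting according to whether $[t_0,t)$ contains a tick gives

$$\sum_{t\in P}\mathbb E_{t_0}|\phi_{t^-}-\phi_t|\le\sum_{t\in P}\Big(\frac{2\pi}{Mq}+2(1-q)^{t-t_0}\Big)\le\frac9q\le0.09M.$$

By (13), $\mathbb E_{t_0}|\zeta_t-\zeta_{t_0}|\le0.04$. Since $\sum_P\phi_t=0$ and $\sum_P\phi_t^2=M/2$,

$$\mathbb E_{t_0}\sum_{t\in P}(\delta\phi_t\theta_t-\gamma)\ge\eta\delta M\,(0.5-0.09-0.04-0.25)\ge\frac{\eta\delta M}{10}.\tag{16}$$

**Step 4: the iterates stay near the top of the valley.** At a tick, nonexpansiveness of projection gives

$$\|u^{t+1}\|^2\le\|u^t\|^2+(\sigma_t-\xi_tz_t)d_t+d_t^2.$$

Within $P$ we have $|\sigma_t-\sigma_{t_0}|\le4\alpha\eta\nu$. Together with (14), this yields

$$\|u^{t_0+M}\|^2-\|u^{t_0}\|^2\le\sigma_{t_0}\sum_{t\in P}d_t+C\alpha^2\eta^2\nu(\nu+N).$$

Now $\mathbb E_td_t=\alpha q(\delta\phi_t\theta_t-\gamma+\chi_t\theta_t)$ and $-R\le\sigma_{t_0}\le0$. By (12), (13) and (16),

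$$\mathbb E\|u^{t_0+M}\|^2-\mathbb E\|u^{t_0}\|^2\le\alpha N\eta\delta\Big(\frac{3R}{500}-\frac{\mathbb E|\sigma_{t_0}|}{10}\Big)+C\alpha^2\eta^2N^2.$$

Sum over the $n=\lceil T/M\rceil$ periods and use $u^1=0$. The average of $\mathbb E|\sigma_{t_0}|$ over these periods is then at most $0.06R+C\alpha\eta N/\delta$.

If $T\ge M$, then $nM\le2T$. If $T<M$, the only period starts at $\sigma_1=0$. In either case, using $\mathbb E|\sigma_t-\sigma_{t_0}|\le4\alpha\eta N$,

$$\frac1T\sum_{t=1}^T\mathbb E|\sigma_t|\le0.12R+\frac{C\alpha\eta N}\delta\le\frac R4,$$

provided $c_1$ is small enough.

Let $\bar u$ be the $u$-part of $\bar x_T$. Subtracting $s=R/2+\min\{\bar u_1,\bar u_2\}$ from both coordinates of $\bar u$ preserves feasibility and lowers (15) by $2\gamma s$. Since $s\ge R/2-|\bar u_1+\bar u_2|$, we have $\mathbb Es\ge R/4$. Hence $S(f,\bar x_T)\ge\gamma R/2$, which is the claimed bound. $\square$

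We now prove the lower bound of the theorem. Lemma 1 with uniform probabilities gives the term $\sqrt{b/T}$. If $\Gamma_b^{\max}>0$, let $i$ attain the maximum defining it, and set

$$k=2^ib,\qquad M=50k,\qquad\delta=\frac{\min\{\omega(k),1\}}{4\pi}.$$

Then $N=100\cdot2^i$. Take $p_1^t=(1+\delta\phi_t)/b$, $p_2^t=(1-\delta\phi_t)/b$, and $p_j^t=1/b$ for $j\ge3$. These probabilities satisfy (12) with $\chi_t=0$. They also satisfy Assumption 2, because concavity and monotonicity of $\omega$ give

$$|\log p_j^t-\log p_j^s|\le2\delta|\phi_t-\phi_s|\le\omega(k)\min\{1,|t-s|/k\}\le\omega(|t-s|).$$

Apply Lemma 2 if $\alpha\le c_1R\delta/(L\sqrt N)$, and the first claim of Lemma 1 otherwise. In both cases the error is at least a constant multiple of $RL\delta/\sqrt N=RL\,\Gamma_b^{\max}/(40\pi)$. $\square$

### A.5. Proof of Theorem 5

Let $v_t=\log(p_1^t/p_2^t)$. Update (5) adds to $v_t$ an increment of absolute value at most $32\kappa$ and then clips the result to $[-\log3,\log3]$. The conditional mean of the increment is

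$$\kappa\Big(\frac{g_1^t}{(p_1^t)^2}-\frac{g_2^t}{(p_2^t)^2}\Big).\tag{17}$$

Each $\log p_j^t$ is a 1-Lipschitz function of $v_t$. Thus Assumption 2 holds with $m=2$ and $\omega(k)=32\kappa k$. Since $\Gamma_2\le C\sqrt\kappa$, Theorem 3 gives the upper bound.

For the lower bound, use the construction of Lemma 2 with $\delta=1/2$ and $M=N=\lceil100/\kappa\rceil$. We modify it so that the bandit produces probabilities satisfying (12).

Each block gradient of (15) has squared norm at most $2\lambda^2+16\eta^2\le L^2/32$. Add to each block a coordinate in $[0,\alpha\lambda]$, started at zero, and give it a nonnegative coefficient in each piece. Projection keeps these coordinates at zero, and the squared diameter is still at most $8\alpha^2\lambda^2+R^2/2\le R^2$. The proof of Lemma 2 is otherwise unaffected.

By choosing the new coefficients, we can give $g_1^t$ and $g_2^t$ any values in $[1/32,1/2]$, separately after each history. This respects both gradient bounds in the theorem. The choices are made recursively in the length of the history, since earlier choices determine $p^t$. As $p_j^t\in[1/4,3/4]$, each ratio $g_j^t/(p_j^t)^2$ can take any value in $[1/2,8/9]$. Hence (17) can be given any value in $[-\kappa/3,\kappa/3]$.

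Define the target

$$v_t^*=\log\frac{1+\phi_t/2}{1-\phi_t/2}\in[-\log3,\log3].$$

It satisfies $v_1^*=v_1=0$ and $|v_{t+1}^*-v_t^*|\le9/M\le0.09\kappa$. Choose (17) to equal

$$v_{t+1}^*-v_t^*-\frac\kappa{10}(v_t-v_t^*),$$

which has absolute value at most $0.31\kappa$. Clipping cannot increase the distance to $v_{t+1}^*$, so

$$\mathbb E(v_{t+1}-v_{t+1}^*)^2\le(1-\kappa/10)^2\,\mathbb E(v_t-v_t^*)^2+(32\kappa)^2.$$

It follows that $\mathbb E(v_t-v_t^*)^2\le C\kappa$ for all $t$. Since $p_1^t-p_2^t=\tanh(v_t/2)$ and $\tanh(v_t^*/2)=\delta\phi_t$, we get $\mathbb E|\chi_t|\le C\sqrt\kappa$. Thus (12) holds when $\kappa_0$ is small enough.

Lemma 2 now gives error at least $cRL\sqrt\kappa$ for $\alpha\le c_1R\delta/(L\sqrt N)$. The first claim of Lemma 1 gives the same bound for larger $\alpha$, and its second claim supplies the term $RL/\sqrt T$. $\square$

### A.6. Proof of Corollary 6

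Let $\omega(k)=2\sqrt{2k\log(bT^3)/T}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$ we have $|w_j^t-w_j^s|\le\omega(|t-s|)/2$ for all $j$ and all $s,t\le T$. Each $\log p_j^t$ is a 2-Lipschitz function of $w^t$ in the maximum norm. On this event, therefore, the probabilities have modulus $\omega$.

Let $\tau$ be the first time at which $p^\tau$ violates the modulus bound against an earlier vector. Consider a second run that agrees with the first before $\tau$ and draws fresh samples from $p^{\tau-1}$ thereafter. Since $\tau$ is a stopping time, the second run has adapted probabilities, and it satisfies Assumption 2 with $m=2$. The expected errors of the two runs differ by at most $RL/T$. Finally, $\omega(2)\ge T^{-1/2}$ gives

$$\Gamma_2=\sum_{i\ge0}\min\{\omega(2),2^{-i/2}\}\le C\omega(2)\log(2T)\le\frac{C\log^{3/2}(bT)}{\sqrt T}.$$

Applying Theorem 3 to the second run completes the proof. $\square$
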